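\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{claim}{Claim}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cL}{\mathcal L}

\title{Correcting and Simplifying the Regret Analysis for\\ Contextual Bandits with Deficient Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit $\epsilon$-mOFUL-IPS, an algorithm of Tran-The et al.\ (2021) that uses logged data to skip reward calls in a linear contextual bandit. Their main regret bound (Theorem 3) cannot be proved as stated, because it is false. On noiseless instances with three actions, the regret is linear in the horizon $T$ while the bound is $\widetilde{\mathcal O}(\sqrt T)$. We give short, self-contained proofs of two replacements. For the unchanged algorithm we prove a corrected bound, whose variance term is attained up to a constant. For a randomized variant that knows $\epsilon$ we prove the bound originally claimed, with its variance and covering-number term removed.
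\end{abstract}

\section{Introduction}
Recommender systems and search engines leave behind logs of contexts, actions and rewards. Inverse propensity score (IPS) weighting turns such a log into an estimate of the value of a new policy, provided that the logging policy could have taken every action of the new one. When this fails, the support is \emph{deficient} and the estimate is biased \citep{sachdeva}.

\citet{tran} proposed to fill the gap by online exploration. Their final algorithm, $\epsilon$-mOFUL-IPS, runs an optimistic learner on the logged contexts. It skips the reward call whenever the importance-weighted logged reward is at least the optimistic value. Their main result, Theorem 3, asserts that the cost of these skips grows like the square root of their number. Its proof uses a nested case analysis, an auxiliary policy and three imported lemmas, one of them a uniform empirical Bernstein inequality.

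Our aim was a simpler proof of that theorem. \emph{We do not prove it as stated, since it is false.} Our contributions are the following:
\begin{itemize}
\item We give counterexamples which exhibit two separate errors. We also show that no choice of actions in the skipped iterations restores the bound (Section 5);
\item We replace the case analysis by one two-sided estimate of the optimistic value, which holds for every skipping rule (Section 4.1);
\item We deduce a correct bound for the unchanged algorithm (Section 4.2);
\item We obtain the claimed bound, without its last term, for a variant that grants each proposed skip with a fixed probability (Section 4.3).
\end{itemize}
The upper bounds use only linear algebra and the inequalities of Markov, Ville, Jensen and Cauchy--Schwarz.

\section{Related Works}
The closest work is \citet{tran}. We know of no other proof of their theorem and no earlier correction. Other methods that fall back on a baseline or offline policy control the switch through lower confidence bounds \citep{kazerouni,sentenac,chandak}. They do not compare against a single weighted reward.

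Our techniques are known. The mixture and determinant arguments for Theorem 1 are those of \citet{abbasi}, who build on \citet{pena}. Theorem 2 uses the classical double-sample method, as do \citet{maurer}, with an offset in the spirit of \citet{liang}. The same combination of a two-point exponential inequality and a cover of the pooled sample appears in \citet[Lemma 21]{li}. Tossing a coin to decide on a query comes from label efficient prediction \citep{cesa}. Proposition 2 rests on the standard two-point argument that $q$ reward queries force regret of order $T/\sqrt q$; see \citet{efroni}.

\section{Problem Setting}
\subsection{Contextual Bandit}
There are $K$ actions. Contexts are i.i.d.\ vectors in $\mathbb R^d$ with $\|x\|\le S_x$. In iteration $t$, action $a$ has mean reward $v_t(a)=\langle x_t,\theta_a^*\rangle$, where $\theta^*_a$ is unknown and $\|\theta_a^*\|\le S_\theta$. A \emph{reward call} returns $r_t=v_t(a)+\eta_t$. The noise $\eta_t$ is $\sigma$-subgaussian conditionally on the log and on everything that precedes the call.

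The log $S$ consists of $n\ge2$ i.i.d.\ records $Z_i=(x_i^\mu,a_i^\mu,r_i^\mu)$, generated in the same model by a policy $\mu$. The first $m=\min\{n,T\}$ iterations replay its contexts, so $x_t=x_t^\mu$. Later contexts are fresh.

The learner also holds a set $\cL$ of $L$ actions and offline estimates $\hat\theta_a$ for them. By assumption, with probability at least $1-\delta$,
\begin{equation}\label{eq:eps}
\|\hat\theta_a-\theta_a^*\|\le\epsilon\quad\text{for all }a\in\cL.
\end{equation}

\subsubsection{Performance Measure}
Let $v_t^*=\max_av_t(a)$. The regret $R_T$ is the sum over $t\le T$ of $v_t^*$ minus the mean reward of the action or policy used in iteration $t$, whether or not a call is made. As in \citet{tran}, the notation $\mathcal O$ hides $d,\sigma,\lambda,S_x,S_\theta$ and logarithms of $K,T,1/\delta$. Here $\lambda>0$ is the regularization parameter used below.

\subsection{Support Deficiency}
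Given a policy class $\Pi$, let $\Pi^+$ contain those of its members that have the same support as $\mu$ at every context. For a clipping constant $M$, put
\[
f_\pi(x,a,r)=\frac rM\min\Big\{\frac{\pi(a|x)}{\mu(a|x)},M\Big\},\qquad \mathcal F_\Pi=\{f_\pi:\pi\in\Pi\}.
\]
The policy $\pi^+$ maximizes $\sum_if_\pi(Z_i)$ over $\Pi^+$. Write
\[
u_i=Mf_{\pi^+}(Z_i),\qquad \bar u=\frac1n\sum_{i\le n}u_i,\qquad \Var(\pi^+)=\frac1{n-1}\sum_{i\le n}(u_i-\bar u)^2,
\]
and set $u_t=-\infty$ for $t>n$.

Let $N(1/k,\mathcal F_\Pi,2k)$ be the largest number of sup-norm balls of radius $1/k$, with centers in the class, needed to cover the restriction of $\mathcal F_\Pi$ to $2k$ points. \citet{tran} require $f_\pi\in[0,1]$ but leave $f_\pi$ implicit. Our definitions follow their source, \citet{swaminathan}. Suprema over $\Pi$ are assumed measurable.

\section{Policy Learning Algorithms}
This section states the upper bounds. The proofs follow in the Supplementary Material.

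\subsection{mOFUL and $\epsilon$-mOFUL Algorithms}
For $a\notin\cL$, let $V_{t,a}=\lambda I+\sum_sx_sx_s^\top$ and $\hat\theta_{t,a}=V_{t,a}^{-1}\sum_sr_sx_s$. Both sums run over the calls of $a$ up to time $t$. With $\rho=S_x^2/\lambda$, put
\[
b_t=\sigma\sqrt{\max\{d,2\}\log\frac{(K-L)(1+t\rho)}{\delta}}+\sqrt\lambda S_\theta,\qquad
\Gamma=2b_T\sqrt{(1+\rho)d\log(1+T\rho)}.
\]
The factor $\Gamma$ is one that $\mathcal O$ hides, and we take $\Gamma=0$ if $L=K$.\footnote{For $d\ge2$, $b_t$ is the radius $\sqrt{\beta_t(\delta)}$ used in the proofs of \citet{tran}. For $d=1$ it is larger by a factor of at most $\sqrt2$. Our counterexamples hold for every radius between $1$ and a power of $\log T$, so they do not depend on this choice.} The optimistic value of an action is
\begin{equation}\label{eq:index}
U_t(a)=\begin{cases}
\langle x_t,\hat\theta_a\rangle+\alpha,&a\in\cL,\\
\langle x_t,\hat\theta_{t-1,a}\rangle+b_{t-1}\|x_t\|_{V_{t-1,a}^{-1}},&a\notin\cL,
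\end{cases}
\end{equation}
where $0\le\alpha\le\epsilon S_x$. The algorithms of \citet{tran} all have $\alpha=0$. Let $a_t$ maximize $U_t(a)$, and write $U_t=U_t(a_t)$ and $g_t=v_t^*-v_t(a_t)$.

A \emph{skipping rule} decides, before any reward is requested in iteration $t$, whether that iteration is skipped. If it is not, the learner uses $a_t$, and makes a call exactly when $a_t\notin\cL$. Let $Q$ be the set of calls, $D$ the set of skips and $P$ the set of remaining iterations. Put $T'=|Q|$ and $T''=|D|$.

\begin{theorem}\label{thm:1}
Let $\kappa=\epsilon S_x-\alpha$. For every skipping rule, with probability at least $1-2\delta$, we have $v_t^*\le U_t+\kappa$ for all $t\le T$, and
\[
\sum_{t\in P}g_t\le2\epsilon S_x(T-T'-T''),\qquad
\sum_{t\in Q}g_t\le\kappa T'+\Gamma\sqrt{(K-L)T'}.
\]
\end{theorem}

\paragraph{Remark 1.} The $\epsilon$-mOFUL algorithm never skips, so its regret is at most $2\epsilon S_xT+\Gamma\sqrt{(K-L)T'}$. The mOFUL algorithm is the case $L=0$, $\epsilon=0$, with regret at most $\Gamma\sqrt{KT}$.

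\subsection{$\epsilon$-mOFUL-IPS Algorithm}
This algorithm has $\alpha=0$ and skips exactly when $U_t\le u_t$. Its pseudocode names no action for a skipped iteration. The proof in \citet{tran} uses $\pi^+$ there, and so do we. The mean reward of a skip is thus $v_t^+=\sum_a\pi^+(a|x_t)v_t(a)$.

\begin{claim}[Theorem 3 of \citealp{tran}; refuted in Section 5]
For all $\epsilon\ge0$ and $T>0$, with probability at least $1-\delta$,
\[
R_T\le\mathcal O\Big(\epsilon S_x(T-T'-T'')+\sqrt{(K-L)T'}+\sqrt{\Var(\pi^+)\log\big(N(1/T'',\mathcal F_\Pi,2T'')/\delta\big)T''}\Big).
\]
\end{claim}

The following bound holds in its place.

\begin{theorem}\label{thm:2}
Suppose that logged rewards lie in $[0,1]$, so that $f_\pi\in[0,1]$. Let
\[
W=\sum_{t\le m}(u_t-\bar u)^2\le(n-1)\Var(\pi^+),\qquad \Lambda=3+\log\frac{mN(1/m,\mathcal F_\Pi,2m)}\delta.
\]
With probability at least $1-3\delta$, the $\epsilon$-mOFUL-IPS algorithm satisfies
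\[
R_T\le2\epsilon S_xT+\Gamma\sqrt{(K-L)T'}+\sqrt{(6W+10M^2\Lambda)T''}.
\]
\end{theorem}

\paragraph{Remark 2.} There are two main differences from the Claim. The error $\epsilon$ is paid in every iteration, including the calls. Also, for $n=T$ the variance term has order $\sqrt{\Var(\pi^+)TT''}$, which can be linear in $T$. Proposition~\ref{prop:1} shows that both losses occur.

\subsection{Randomized $\epsilon$-mOFUL-IPS Algorithm}
Algorithm~\ref{alg} keeps the test $U_t\le u_t$ and makes three changes, one for each counterexample in Section 5. It restores optimism on $\cL$ by taking $\alpha=\epsilon S_x$. It uses $a_t$ in skipped iterations too. Finally, it treats a passed test as a proposal to skip, which it overrules with probability $p$. Proposals begin after the first call, and are made only when there is a call to save.

\begin{algorithm}[ht]
\caption{Randomized $\epsilon$-mOFUL-IPS algorithm}\label{alg}
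\textbf{Input}: the log $S$; the set $\cL$ and its estimates; $\epsilon$; a probability $p\in(0,1]$
\begin{algorithmic}[1]
\FOR{$t=1$ to $T$}
\STATE observe $x_t$ and use the action $a_t$ that maximizes \eqref{eq:index} with $\alpha=\epsilon S_x$
\IF{$a_t\notin\cL$}
\STATE if $U_t\le u_t$ and a call has already been made, skip with probability $1-p$
\STATE unless the iteration is skipped, request $r_t$ and update the estimate of $\theta^*_{a_t}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:3}
For all $\epsilon\ge0$ and $T>0$, with probability at least $1-3\delta$, Algorithm~\ref{alg} satisfies
\[
R_T\le2\epsilon S_x(T-T'-T'')+\frac3p\Big(\Gamma+2S_xS_\theta\log\frac1\delta\Big)\sqrt{(K-L)T'}.
\]
\end{theorem}

\paragraph{Remark 3.} For fixed $p$, this is the bound of the Claim without its third term, where $T'$ and $T''$ count the calls and skips of Algorithm~\ref{alg}. It needs neither bounded rewards nor a bound on the complexity of $\Pi$. In expectation, a fraction $1-p$ of the proposed skips is granted. Unlike the original algorithm, the variant must know an $\epsilon$ for which \eqref{eq:eps} holds.

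\section{Counterexamples}
All instances have $d=1$, $K=3$, $n=T$, $M=2$ and $\lambda=\sigma=S_x=S_\theta=1$, with $\delta<1/3$ fixed. Contexts are uniform on $[1-\gamma,1]$, where $0<\gamma\le1/8$. Actions 1 and 2 are noiseless, with $\theta_1^*=\theta_2^*=1/2$. Action 3 is never logged.

Policies ignore the context and are written as probability vectors. The class $\Pi$ consists of the three constant actions and one randomized policy. The latter is the only member of $\Pi^+$, so it is $\pi^+$. All covering numbers are at most $4$, and $\Var(\pi^+)\le1$. In every instance $T'+T''=T$, so \emph{the Claim asserts regret $\sqrt T$ up to logarithmic factors}.

\begin{proposition}\label{prop:1}
Fix $\gamma$. Let $\mu=(\frac12,\frac12,0)$ and $\pi^+=(\frac12+2\gamma,\frac12-2\gamma,0)$, and let action 3 be noiseless. The following hold for $\epsilon$-mOFUL-IPS with probability tending to one as $T\to\infty$.
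\begin{itemize}
\item[(i)] Let $\theta_3^*=\frac12-\gamma$, $\epsilon=2\gamma$, $\cL=\{1,2\}$ and $\hat\theta_1=\hat\theta_2=\frac12-\epsilon$. Then $T'+T''=T$, and the calls alone incur regret at least $\gamma T/6=\epsilon T/12$.
\item[(ii)] Let $\theta_3^*=\frac12+\gamma$ and $\cL=\emptyset$. Then the skips alone incur regret at least $\gamma T/8\ge\frac1{40}\sqrt{\Var(\pi^+)TT''}$.
\end{itemize}
\end{proposition}

\paragraph{Remark 4.} Part (i) refutes the Claim whatever is used in a skipped iteration. The faulty step is the use of $v_t^*\le U_t$, which can fail when the best action lies in $\cL$. The same instance refutes Theorem 2 of \citet{tran}, the bound $\mathcal O(\epsilon S_x(T-T')+\sqrt{(K-L)T'})$ for $\epsilon$-mOFUL, because that algorithm calls action 3 in every iteration.

\paragraph{Remark 5.} Part (ii) locates a second error, in the paragraph ``Bounding Term 1'' of their proof of Theorem 3. Hoeffding's inequality is applied there to values $u_t$ from skipped iterations. Those iterations were selected because $u_t$ was large, so these values overestimate the value of $\pi^+$.

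\medskip
One might hope to keep the test and use a better action in the skipped iterations. This fails as well, even when $\cL$ is empty.

\begin{proposition}\label{prop:2}
Let $\gamma=T^{-1/4}$, $\mu=(1-2\gamma,2\gamma,0)$, $\pi^+=(1-\gamma,\gamma,0)$ and $\cL=\emptyset$, and let action 3 have standard Gaussian noise. Suppose that the learner skips exactly when $U_t\le u_t$, and acts in skipped iterations by any rule based on its observations. For large $T$, one of the two values $\theta_3^*=\frac12\pm T^{-2/5}$ gives $R_T\ge T^{3/5}/4$ with probability at least $1/3$.
\end{proposition}

\section{Conclusion}
A single importance-weighted reward does not certify that exploration is unnecessary, and the regret bound stated for $\epsilon$-mOFUL-IPS is false. Theorem~\ref{thm:2} gives a valid guarantee for that algorithm. With optimism restored and a fixed fraction of the skips overruled, the intended bound follows from the usual analysis of the calls and one further supermartingale.

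\newpage
\appendix
\centerline{\textbf{\Large Supplementary Material}}

\section{Proof of Theorem 1}
\paragraph{Confidence bounds.} Fix $a\notin\cL$. Since $V_{t,a}\preceq\lambda(1+t\rho)I$,
\begin{equation}\label{eq:det}
\log\det(V_{t,a}/\lambda)\le d\log(1+t\rho).
\end{equation}
Let $\zeta_t=\sum_s\eta_sx_s$, summed over the calls of $a$ up to time $t$. Assume $\sigma>0$, as otherwise $\zeta_t=0$. For each $z\in\mathbb R^d$, subgaussianity makes
\[
\exp\big(\langle z,\zeta_t\rangle/\sigma-\tfrac12z^\top(V_{t,a}-\lambda I)z\big)
\]
a nonnegative supermartingale that starts at $1$. The same is true of its average over $z\sim\mathcal N(0,\lambda^{-1}I)$. Completing the square shows that this average equals
\[
\det(V_{t,a}/\lambda)^{-1/2}\exp\big(\|\zeta_t\|^2_{V_{t,a}^{-1}}/(2\sigma^2)\big).
\]
By Ville's maximal inequality, it ever exceeds $(K-L)/\delta$ with probability at most $\delta/(K-L)$. Moreover, $\hat\theta_{t,a}-\theta_a^*=V_{t,a}^{-1}(\zeta_t-\lambda\theta_a^*)$. By \eqref{eq:det} and a union bound, with probability at least $1-\delta$,
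\begin{equation}\label{eq:conf}
\|\hat\theta_{t,a}-\theta_a^*\|_{V_{t,a}}\le\|\zeta_t\|_{V_{t,a}^{-1}}+\sqrt\lambda S_\theta\le b_t\quad\text{for all $t$ and all }a\notin\cL.
\end{equation}

\paragraph{Regret.} Work on the event that \eqref{eq:eps} and \eqref{eq:conf} hold. Cauchy--Schwarz gives, for all $t\le T$ and all $a$,
\[
-\kappa\le U_t(a)-v_t(a)\le\begin{cases}2\epsilon S_x-\kappa,&a\in\cL,\\ 2b_T\|x_t\|_{V_{t-1,a}^{-1}},&a\notin\cL.\end{cases}
\]
The lower bound at the best action gives $v_t^*\le U_t+\kappa$. The upper bound at $a_t$ then gives $g_t\le2\epsilon S_x$ on $P$, and $g_t\le\kappa+2b_Tw_t$ on $Q$, where $w_t=\|x_t\|_{V_{t-1,a_t}^{-1}}$.

A call at time $t$ multiplies $\det V_{t-1,a_t}$ by $1+w_t^2$, and $w_t^2\le\rho$. Using $y\le(1+y)\log(1+y)$ for $y\ge0$, and then \eqref{eq:det} for each of the $K-L$ actions, we get
\[
\sum_{t\in Q}w_t^2\le(1+\rho)\sum_{t\in Q}\log(1+w_t^2)\le(1+\rho)(K-L)d\log(1+T\rho).
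\]
By Cauchy--Schwarz, $2b_T\sum_{t\in Q}w_t\le\Gamma\sqrt{(K-L)T'}$. \qed

\section{Proof of Theorem 2}
For each $t\le m$, draw a second record $Z_t'$ with the same context as $Z_t$, but with a fresh action from $\mu$ and a fresh reward. Let $\E'$ be the expectation over these records with $S$ fixed, and put $\xi_t=u_t-M\E'f_{\pi^+}(Z_t')$.

\paragraph{Reduction to a sum of squares.} Supported actions have nonnegative mean rewards, so
\[
M\E'f_{\pi^+}(Z_t')=\sum_a\min\{\pi^+(a|x_t),M\mu(a|x_t)\}\,v_t(a)\le v_t^+.
\]
On the event of Theorem~\ref{thm:1}, where now $\kappa=\epsilon S_x$, a skip therefore costs
\[
v_t^*-v_t^+\le\epsilon S_x+u_t-v_t^+\le\epsilon S_x+\xi_t.
\]
Add the bounds for $P$ and $Q$, and apply Cauchy--Schwarz on $D\subseteq\{1,\dots,m\}$. This gives
\[
R_T\le2\epsilon S_xT+\Gamma\sqrt{(K-L)T'}+\Big(T''\sum_{t\le m}\xi_t^2\Big)^{1/2}.
\]
The last sum no longer depends on which iterations were skipped. It remains to bound it by $6W+10M^2\Lambda$ with probability at least $1-\delta$.

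\paragraph{Bounding the sum of squares.} For $h=f_\pi-c$, with $\pi\in\Pi$ and $c\in[0,1]$, define
\[
\Phi(h)=\frac15\sum_{t\le m}\big(h(Z_t')^2-2h(Z_t)^2\big).
\]
Swapping $Z_t$ and $Z_t'$ with probability $1/2$, independently for each $t$, preserves the joint law of the records. Fix the $2m$ records and consider only the swaps. For $y,z\in[0,1]$, the bound $e^s\le1+s+s^2$ on $[-1,1]$ gives
\[
e^{(z-2y)/5}+e^{(y-2z)/5}\le2-\frac{y+z}5+\frac{y^2+z^2}5\le2.
\]
Hence $e^{\Phi(h)}$ has mean at most $1$ over the swaps, for each fixed $h$.

Approximate $f_\pi$ within $1/m$ on the $2m$ records, and approximate $c$ within $1/m$ by a point of $\{1/m,\dots,1\}$. This needs at most $mN(1/m,\mathcal F_\Pi,2m)$ functions, chosen independently of the swaps. It changes each value of $h^2$ by at most $4/m$, and so changes $\Phi(h)$ by at most $12/5<3$. Summing over these functions and using Jensen's inequality, we obtain
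\[
\E\exp\big(\sup_h\E'\Phi(h)\big)\le\E\sup_he^{\Phi(h)}\le e^3mN(1/m,\mathcal F_\Pi,2m)=\delta e^\Lambda.
\]
By Markov's inequality, with probability at least $1-\delta$ we have $\E'\Phi(h)\le\Lambda$ for all $h$ at once. Take $h=f_{\pi^+}-\bar u/M$. Then $M^2\sum_{t\le m}h(Z_t)^2=W$ and $\xi_t=M\E'[h(Z_t)-h(Z_t')]$, so
\[
\sum_{t\le m}\xi_t^2\le2W+2M^2\sum_{t\le m}\E'\big[h(Z_t')^2\big]\le2W+2(2W+5M^2\Lambda).
\]
This is the required bound. \qed

\section{Proof of Theorem 3}
Let $H=2S_xS_\theta$, so that $0\le g_t\le H$. For $y\in[0,1]$,
\begin{equation}\label{eq:coin}
(1-p)e^{py/2}+pe^{-y}\le1.
\end{equation}
Indeed, the left side is convex and equals $1$ at $y=0$. At $y=1$ it is at most $\frac{1-p}{1-p/2}+\frac p2\le1$.

Form a product with one factor for each coin toss. The factor is $e^{pg_t/(2H)}$ if the toss gives a skip, and $e^{-g_t/H}$ if it gives a call. Since $g_t$ is determined before the toss, \eqref{eq:coin} shows that the product has expectation at most $1$. By Markov's inequality and $g_t\ge0$, with probability at least $1-\delta$,
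\[
\sum_{t\in D}g_t\le\frac2p\Big(\sum_{t\in Q}g_t+H\log\frac1\delta\Big).
\]
Now apply Theorem~\ref{thm:1} with $\kappa=0$ to $R_T=\sum_{t\le T}g_t$. If $T'=0$, then $Q$ and $D$ are empty and the result follows. Otherwise $(K-L)T'\ge1$, and
\[
\sum_{t\in Q\cup D}g_t\le\Big(1+\frac2p\Big)\Gamma\sqrt{(K-L)T'}+\frac{2H}p\log\frac1\delta\le\frac3p\Big(\Gamma+H\log\frac1\delta\Big)\sqrt{(K-L)T'}.
\]
Adding the bound for $P$ completes the proof. \qed

\section{Proof of Proposition 1}
We begin with a count that is also used for Proposition~\ref{prop:2}. Suppose that $\cL=\emptyset$ and that
\begin{equation}\label{eq:B}
U_t(a)\le x_t\big(\theta_a^*+B/\sqrt{V_{t-1,a}}\big)\quad\text{for all $a$ and all $t\le T$}.
\end{equation}
Then, for every $\tau>0$,
\begin{equation}\label{eq:count}
\big|\{t\in Q:u_t\ge x_t(\max_a\theta_a^*+\tau)\}\big|\le6B^2/\tau^2.
\end{equation}
To see this, note that such a call has $U_t>u_t$, and hence $V_{t-1,a_t}<B^2/\tau^2$. If it is the $j$th call of its action, then $V_{t-1,a_t}\ge j/2$, because $x_s^2\ge1/2$. So $j<2B^2/\tau^2$ for each of the three actions.

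In the present instances, $u_t=x_t(\frac12+2\gamma)$ if $a_t^\mu=1$, and $u_t=x_t(\frac12-2\gamma)$ if $a_t^\mu=2$. With probability tending to one, each case occurs at least $T/3$ times, and we assume so. Without noise, $\hat\theta_{t,a}=\theta_a^*(1-1/V_{t,a})$. Since $b_{t-1}\ge1$ and $V_{t-1,a}\ge1$, every $a\notin\cL$ satisfies
\[
x_t\theta_a^*\le U_t(a)\le x_t\big(\theta_a^*+b_T/\sqrt{V_{t-1,a}}\big).
\]

\paragraph{Part (i).} We have $U_t(3)\ge x_t(\frac12-\gamma)>x_t(\frac12-2\gamma)=U_t(1)=U_t(2)$. Thus $a_t=3$ for all $t$, and $T'+T''=T$. The same inequality shows that every iteration with $a_t^\mu=2$ is a call. Each call loses $\gamma x_t\ge\gamma/2$, for a total of at least $\gamma T/6$.

\paragraph{Part (ii).} Apply \eqref{eq:count} with $B=b_T$ and $\tau=\gamma$. All but $6b_T^2/\gamma^2=o(T)$ of the iterations with $a_t^\mu=1$ are skipped, so $T''\ge T/4$ for large $T$. Each skip loses $\gamma x_t\ge\gamma/2$, for a total of at least $\gamma T/8$. All the $u_t$ lie in an interval of length $5\gamma$. Hence $\Var(\pi^+)\le25\gamma^2$ and $\sqrt{\Var(\pi^+)TT''}\le5\gamma T$. \qed

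\section{Proof of Proposition 2}
Let $\Delta=T^{-2/5}$, and take $T$ so large that $\gamma\le1/8$ and $\Delta\le\gamma/4$. Let $\mathbb P_\pm$ be the law of the run when $\theta_3^*=\frac12\pm\Delta$.

\paragraph{Few calls are made.} The proof of \eqref{eq:conf} applies at any confidence level, whichever level the algorithm uses. At level $1/T$ it shows that \eqref{eq:B} holds with probability $1-o(1)$, with $B$ at most a power of $\log T$. If $a_t^\mu=1$, then
\[
u_t=\frac{x_t}2\cdot\frac{1-\gamma}{1-2\gamma}\ge\frac{x_t}2(1+\gamma)\ge x_t\big(\max_a\theta_a^*+\gamma/4\big).
\]
By \eqref{eq:count}, at most $96B^2\sqrt T$ of these iterations are calls. The number of iterations with $a_t^\mu=2$ is binomial with mean $2T^{3/4}$. Therefore $T'\le q:=\lfloor4T^{3/4}\rfloor$ with probability $1-o(1)$ under both laws.

\paragraph{The two instances cannot be distinguished.} Modify the experiment so that every call after the $q$th returns $0$. This changes each law by $o(1)$ in total variation. The log has the same distribution in both instances. Each of the first $q$ calls contributes at most $(2\Delta)^2/2$ to the Kullback--Leibler divergence. By the chain rule, the divergence between the modified laws is at most $2q\Delta^2\le8T^{-1/20}$. Pinsker's inequality now shows that $\mathbb P_+$ and $\mathbb P_-$ are $o(1)$ apart in total variation.

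Let $E$ be the event that action 3 is used at least $T/2$ times, where a randomized policy counts with the probability that it gives to action 3. Then $\mathbb P_-(E)+\mathbb P_+(E^c)\ge1-o(1)$, so one of the two terms is at least $1/3$ for large $T$. On $E$ under $\mathbb P_-$, and on $E^c$ under $\mathbb P_+$, suboptimal actions are used at least $T/2$ times. Each use loses $\Delta x_t\ge\Delta/2$, so $R_T\ge\Delta T/4=T^{3/5}/4$. \qed

\end{document}
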